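\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}\def\Sy{\mathbb{S}}
\def\mA{\mathbf{A}}\def\mD{\mathbf{D}}\def\mG{\mathbf{G}}\def\mH{\mathbf{H}}
\def\mK{\mathbf{K}}\def\mM{\mathbf{M}}\def\mP{\mathbf{P}}\def\mQ{\mathbf{Q}}
\def\mT{\mathbf{T}}\def\mW{\mathbf{W}}\def\mY{\mathbf{Y}}\def\mZ{\mathbf{Z}}
\def\id{\mathbf{I}}\def\ve{\mathbf{e}}\def\vg{\mathbf{g}}\def\vh{\mathbf{h}}
\def\vv{\mathbf{v}}\def\vx{\mathbf{x}}\def\vz{\mathbf{z}}
\def\tX{\boldsymbol{\mathcal{X}}}\def\tY{\boldsymbol{\mathcal{Y}}}\def\tC{\boldsymbol{\mathcal{C}}}
\def\cH{\mathcal{H}}\def\cM{\mathcal{M}}\def\cO{\mathcal{O}}
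\DeclareMathOperator{\gr}{Gr}\DeclareMathOperator{\st}{St}
\DeclareMathOperator{\tr}{trace}\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\grad}{grad}\DeclareMathOperator{\colspan}{colspan}

\title{Sharp step sizes for symmetric Tucker tensor decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the steps of projected gradient descent (PGD) can be in the symmetric Tucker decomposition of a tensor $\tX$ of order $d\ge3$.
Jin, Kileel, Kolda and Ward proved convergence to first- and second-order critical points for steps below two unspecified constants.
We replace both constants by one explicit threshold, which depends only on $d$, the norm of $\tX$ and the initial squared error $E$.
It equals $(1+\sqrt{3-2/d})/((d-1)\|\tX\|^2)$ when $E$ is large and $2/((d-1)E)$ when $E$ is small.
The threshold is optimal for every order, dimension and rank: for any larger step, there is a tensor on which PGD oscillates forever from an open set of initializations.
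Below the threshold, the second-order guarantee holds for every prescribed nonsummable sequence of steps.
For moment tensors of even order, both guarantees hold with arbitrarily large steps.
\end{abstract}

\section{Introduction}

The symmetric Tucker decomposition compresses a symmetric tensor $\tX$ of order $d$ and dimension $n$ into a core of dimension $r<n$ and an orthonormal basis $\mQ\in\R^{n\times r}$.
Jin, Kileel, Kolda and Ward \cite{JKKW} compute the basis by \emph{projected gradient descent} (PGD), which alternates a gradient step with a QR factorization.
The method suits \emph{sample moment tensors} $\frac1p\sum_{i=1}^p\vx_i^{\otimes d}$, because their gradients can be evaluated from the samples alone.

The convergence theory in \cite[Section 6]{JKKW} consists of two theorems.
If the steps are bounded away from zero and at most some $\Gamma^*(\tX,r)$, then the subspaces generated by PGD converge monotonically to a first-order critical point.
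If the step is constant and at most some $\Gamma^{**}(\tX,r)\le\Gamma^*(\tX,r)$, then the limit is second-order critical for almost every initialization.
Neither constant is given: the first involves unquantified Taylor remainders, and the second comes from compactness.
Some restriction is needed, since PGD can cycle when the step tends to infinity \cite{R13}.
In this paper, we find the step size at which convergence can first fail.

\subsection{Related works}

PGD is a shifted power method whose shift is inversely proportional to the step.
In rank one, Kofidis and Regalia \cite{KR02} derived monotonicity of the symmetric power method from convexity.
Kolda and Mayo \cite{KM11} added a shift large enough to enforce convexity and studied the linear stability of the fixed points.
Kileel and Pereira \cite{KP19} proved convergence of the iterates by the \L ojasiewicz inequality.
For higher rank, convexity is also the basis of Regalia's symmetric Tucker algorithm \cite{R13} and of the symmetric polar iterations of Li and Zhang \cite{LZ19}.
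Convergence results for Jacobi rotations \cite{IAV13} and for alternating Tucker schemes \cite{X15,LWY26} concern different iterations.
We are not aware of a step-size bound for symmetric Tucker PGD with a matching counterexample.

Saddle avoidance for a small constant step follows the template of Lee et al.\ \cite{L19}.
Mu\c{s}at and Boumal \cite{MB25} weakened its invertibility hypothesis to the requirement that preimages of null sets be null, which they verify for almost every step size.
They also treated varying steps \cite{MB26}, provided that the linearized updates share an invariant splitting.
For PGD, the linearization contains a preconditioner that changes with the step, so a common splitting cannot be assumed.
We keep the local-to-global argument of these works.
For the local part we use a cone defined by an increasing quadratic form, a classical device in hyperbolic dynamics \cite{L80}.

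\subsection{Our contributions}

Our main contribution is an explicit threshold $\Gamma_d(N,E)$ for tensors of squared norm at most $N$ and initializations of squared error at most $E$.
Both guarantees of \cite{JKKW} hold below it (Theorems \ref{thm:first} and \ref{thm:second}), and both fail above it (Theorem \ref{thm:sharp}).
It does not depend on $n$ or $r$, and it grows without bound as the error decreases.
The key step is a lower bound on the gain of one iteration that has no remainder term (Lemma \ref{lem:ascent}).

We also allow more general schedules.
The steps may fluctuate or tend to zero, even in the second-order guarantee.
Lastly, we give two settings in which no threshold is needed (Theorem \ref{thm:free}).
Table \ref{tab:summary} collects the results.

\begin{table}[htb]
\centering\small
\caption{Step sizes that guarantee first- and second-order criticality. Here $E$ is the initial squared error and $s_1\ge\dots\ge s_n$ are the singular values of the flattening $\mat(\tX)$.}
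\label{tab:summary}
\begin{tabular}{lll}
\toprule
\bf setting & \bf step size & \bf reference\\
\midrule
any tensor & $\gamma\le\Gamma^{**}(\tX,r)$, unspecified & \cite{JKKW}\\
any tensor & $\gamma<(1+\sqrt{3-2/d})/((d-1)\|\tX\|^2)$, sharp & Theorems \ref{thm:first}--\ref{thm:sharp}\\
$E\le\frac{2d}{3d-1}\|\tX\|^2$ & $\gamma<2/((d-1)E)$, sharp for $r\ge 2$ & Theorems \ref{thm:first}--\ref{thm:sharp}\\
$(3-2/d)E<\sum_{j\ge r}s_j^2$ & any $\gamma>0$ & Theorem \ref{thm:free}\\
even-order moment tensor & any $\gamma>0$ & Theorem \ref{thm:free}\\
\bottomrule
\end{tabular}
\end{table}

\section{Symmetric Tucker tensor decomposition}

\subsection{Notation and background}

Throughout, $d\ge3$ and $1\le r<n$.
We write $\Sy^d(\R^n)$ for the real symmetric tensors of order $d$ and dimension $n$.
Inner products and norms of matrices and tensors are the Frobenius ones.
The Tucker product $\tX\cdot(\mY_1,\dots,\mY_d)$ contracts the $k$-th index of $\tX$ with the row index of $\mY_k$.
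The $n\times n^{d-1}$ flattening of $\tX$ is $\mat(\tX)$, and $\mZ^{\otimes k}$ is a Kronecker power.
The Stiefel manifold $\st(n,r)$ consists of the $n\times r$ matrices with orthonormal columns.
The Grassmannian $\gr(n,r)$ consists of the orthogonal projectors of rank $r$.

\subsection{Problem statement}

Let $\tX\in\Sy^d(\R^n)$.
For $\mQ\in\st(n,r)$ and $\mP=\mQ\mQ^\top$, put
\[
F(\mQ)=f(\mP)=\|\tX\cdot(\mQ,\dots,\mQ)\|^2,\qquad
e(\mP)=\|\tX-\tX\cdot(\mP,\dots,\mP)\|^2=\|\tX\|^2-f(\mP).
\]
The task is to maximize $f$, or equivalently to minimize the squared error $e$, over $\gr(n,r)$.
A point is \emph{first-order critical} if the Riemannian gradient $\grad f$ vanishes there.
It is \emph{second-order critical} if, in addition, the Riemannian Hessian is negative semidefinite.

We use the core $\tC=\tX\cdot(\mQ,\dots,\mQ)$ and the positive semidefinite (PSD) matrices
\[
\mW=\mat(\tX)\,\mP^{\otimes(d-1)}\mat(\tX)^\top,\qquad
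\mA=\mQ^\top\mW\mQ=\mat(\tC)\mat(\tC)^\top .
\]
Note that $\tr\mA=f(\mP)$.
The Euclidean gradient is $\nabla F(\mQ)=2d\,\mW\mQ$.
With
\[
\mG=(\id-\mP)\nabla F(\mQ),
\]
one has $\grad f(\mP)=\frac12(\mG\mQ^\top+\mQ\mG^\top)$ \cite[Section 6.2]{JKKW}, and so $\|\mG\|=\sqrt2\,\|\grad f(\mP)\|$.

\subsection{PGD algorithm}

Algorithm 1 of \cite{JKKW} is the iteration
\[
\mQ_{t+1}=\texttt{orth}\big(\mQ_t+\gamma_t\nabla F(\mQ_t)\big),
\]
where \texttt{orth} returns the orthonormal QR factor.
The projectors $\mP_t=\mQ_t\mQ_t^\top$ satisfy $\mP_{t+1}=\phi_{\gamma_t}(\mP_t)$, where
\begin{equation}\label{eq:phi}
\phi_\gamma(\mP)=\text{the projector onto }\colspan\big((\id+2d\gamma\mW)\mQ\big).
\end{equation}
Since $\id+2d\gamma\mW$ is positive definite, $\phi_\gamma(\mP)$ is well defined and real-analytic in $(\gamma,\mP)$ for all $\gamma\ge0$.
We call a sequence of positive steps \emph{admissible} if $\sup_t\gamma_t<\infty$ and $\sum_t\gamma_t=\infty$.

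\section{Convergence analysis}

\subsection{Main statements}

\begin{definition}
For $N,E>0$, let $\lambda=\sqrt{3-2/d}$, $E_1=\frac{2d}{3d-1}N$ and $E_2=\frac{\lambda+1}{2\lambda}N$.
The \emph{step-size threshold} is
\begin{equation}\label{eq:Gamma}
\Gamma_d(N,E)=
\begin{cases}
\dfrac{2}{(d-1)E}, & E\le E_1,\\[3mm]
\dfrac{1}{\sqrt{2d(d-1)E(N-E)}-d(N-E)}, & E_1\le E\le E_2,\\[4mm]
\dfrac{1+\lambda}{(d-1)N}, & E\ge E_2.
\end{cases}
\end{equation}
We set $\Gamma_d(N,0)=\infty$.
\end{definition}

The threshold is continuous and nonincreasing in $E$.
The first and third expressions in \eqref{eq:Gamma} are lower bounds for it at every $E$; see Proposition \ref{prop:Gamma}.

Our first theorem applies to all initializations, and the steps may be chosen during the run.

\begin{theorem}\label{thm:first}
Let $\tX\in\Sy^d(\R^n)$ with $\|\tX\|^2\le N$, and let $\mQ_0\in\st(n,r)$.
Suppose that the steps are admissible and that, for some $\theta\in(0,1)$,
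\begin{equation}\label{eq:rule}
\gamma_t\le\theta\,\Gamma_d\big(N,e(\mP_t)\big)\qquad\text{for all }t.
\end{equation}
Then $f(\mP_t)$ is nondecreasing and $\mP_t$ converges to a first-order critical point $\mP_*$.
For some $\rho>0$, we have $\|\mP_t-\mP_*\|=\cO\big((\gamma_0+\dots+\gamma_{t-1})^{-\rho}\big)$.
Condition \eqref{eq:rule} holds whenever $e(\mP_0)\le E$ and $\sup_t\gamma_t<\Gamma_d(N,E)$.
\end{theorem}

Second-order criticality requires no further reduction of the steps.

\begin{theorem}\label{thm:second}
Let $\|\tX\|^2\le N$ and $E>0$.
Fix admissible steps, independent of $\mQ_0$, with $\sup_t\gamma_t<\Gamma_d(N,E)$.
For almost every $\mQ_0\in\st(n,r)$ with $e(\mP_0)\le E$, the sequence $\mP_t$ converges to a second-order critical point.
\end{theorem}

Taking $E=N$ covers all of $\st(n,r)$, so these statements contain both theorems of \cite{JKKW}.
The next result shows that the threshold cannot be raised.

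\begin{theorem}\label{thm:sharp}
Let $d\ge3$, $1\le r<n$, $N,E>0$ and $\gamma>\Gamma_d(N,E)$.
There are a tensor $\tX\in\Sy^d(\R^n)$ with $\|\tX\|^2\le N$ and a nonempty open set of initializations, all with $e(\mP_0)<E$, from which the sequence $\mP_t$ with constant step $\gamma$ does not converge.
If $r\ge2$, one can take $\|\tX\|^2=N$.
\end{theorem}

Additional information about the tensor can remove the restriction altogether.

\begin{theorem}\label{thm:free}
Let $s_1\ge\dots\ge s_n$ be the singular values of $\mat(\tX)$.
Consider either of the following settings:
\begin{enumerate}
\item[\textup{(a)}] $d$ is even, the $n^{d/2}\times n^{d/2}$ flattening of $\tX$ is PSD, and $\Omega=\gr(n,r)$;
\item[\textup{(b)}] $\tX$ is arbitrary, and $\Omega=\{\mP:(3-2/d)\,e(\mP)<\sum_{j\ge r}s_j^2\}$.
\end{enumerate}
For all admissible steps and all $\mP_0\in\Omega$, the monotonicity, convergence and rate in Theorem \ref{thm:first} hold.
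If the steps are independent of $\mQ_0$, the limit is second-order critical for almost every $\mQ_0$ with $\mP_0\in\Omega$.
\end{theorem}

\begin{remark}
Every moment tensor of even order satisfies (a).
In odd order, every symmetric tensor is a sample moment tensor, because it is a linear combination of tensors $\vx^{\otimes d}$ and the coefficients can be absorbed into the vectors.
So the worst-case threshold for sample moments is infinite when $d$ is even and equals $\Gamma_d(N,E)$ when $d$ is odd.
\end{remark}

\begin{remark}
The higher-order eigenvalue decomposition initializes PGD with the leading $r$ left singular vectors of $\mat(\tX)$.
Its squared error is at most $d\sum_{j>r}s_j^2$ \cite{DDV00}.
It therefore lies in the set $\Omega$ of (b) whenever $s_r^2>3(d-1)\sum_{j>r}s_j^2$.
\end{remark}

The four theorems are proved in the next four subsections.
The classical results we cite are stated in Appendix \ref{app:support}, and the remaining appendices prove the propositions and lemmas.

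\subsection{Monotonic convergence to first-order critical points}

We begin with a variational formula for the threshold.
From now on,
\[
\kappa=\frac{d-1}{2d}.
\]

\begin{proposition}\label{prop:Gamma}
For $N>0$ and $E\ge0$,
\begin{equation}\label{eq:var}
\frac1{\Gamma_d(N,E)}=d\,\max\big\{2\sqrt{\kappa xe}-x:\ x\ge0,\ 0\le e\le E,\ x+e\le N\big\}.
\end{equation}
If $E>0$, the maximum is attained at a pair with $0<x\le\kappa e$.
\end{proposition}

Next, we write the updated subspace as a graph over the current one.
Define
\begin{equation}\label{eq:T}
\mT=\gamma\,\mG\,(\id+2d\gamma\mA)^{-1}\in\R^{n\times r}.
\end{equation}

\begin{proposition}\label{prop:graph}
We have $\mQ^\top\mT=\mathbf0$, and $\phi_\gamma(\mP)$ is the projector onto $\colspan(\mQ+\mT)$.
Moreover,
\begin{equation}\label{eq:compare}
\|\mT\|\le\gamma\|\mG\|\le(1+2d\gamma\|\tX\|^2)\|\mT\|,\qquad
\|\phi_\gamma(\mP)-\mP\|\le\sqrt2\,\|\mT\|.
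\end{equation}
\end{proposition}

Both propositions are verified in Appendix \ref{app:props}.
The following lemma is the central estimate of the paper.

\begin{lemma}\label{lem:ascent}
Let $\gamma>0$ and suppose that $\mT\ne\mathbf0$.
Put $x=\tr(\mT\mA\mT^\top)/\|\mT\|^2$ and
\[
\beta=\frac1\gamma-d\Big(2\sqrt{\kappa x\,e(\mP)}-x\Big).
\]
If $\beta\ge0$, then $f(\phi_\gamma(\mP))-f(\mP)\ge\beta\|\mT\|^2$.
\end{lemma}

The proof, in Appendix \ref{app:ascent}, moves the old core to the new subspace and expands the result in powers of $\mT$.
A long step forces much of the residual into the part of $\tX$ that produces the gradient.
Less is then left in the parts that can lower the objective, and this saving covers all the higher powers of $\mT$.

We say that $(\mP,\gamma)$ has \emph{ascent constant} $c>0$ if
\begin{equation}\label{eq:A}
f(\phi_\gamma(\mP))-f(\mP)\ge\frac c\gamma\,\|\mT\|^2.
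\end{equation}
This holds trivially when $\mT=\mathbf0$.

\begin{lemma}\label{lem:loj}
Suppose that the steps are admissible and that all pairs $(\mP_t,\gamma_t)$ have a common ascent constant.
Then the monotonicity, convergence and rate in Theorem \ref{thm:first} hold.
\end{lemma}

This is the standard \L ojasiewicz argument \cite{AMA05,SU15}.
Appendix \ref{app:loj} gives the details for steps that may tend to zero.

\begin{proof}[Proof of Theorem \ref{thm:first}]
Let $0<\gamma\le\Gamma_d(N,e(\mP))$ and $\mT\ne\mathbf0$.
Since $\mA$ is PSD, the number $x$ in Lemma \ref{lem:ascent} satisfies $0\le x\le\tr\mA=f(\mP)$.
Hence $x+e(\mP)\le N$, and \eqref{eq:var} gives $\beta\ge1/\gamma-1/\Gamma_d(N,e(\mP))\ge0$.
Therefore
\begin{equation}\label{eq:gain}
f(\phi_\gamma(\mP))-f(\mP)\ge\Big(\frac1\gamma-\frac1{\Gamma_d(N,e(\mP))}\Big)\|\mT\|^2,
\end{equation}
which is also true when $\mT=\mathbf0$.
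Under \eqref{eq:rule}, every pair $(\mP_t,\gamma_t)$ thus has ascent constant $1-\theta$, and Lemma \ref{lem:loj} applies.

For the last assertion, take $\theta=\sup_t\gamma_t/\Gamma_d(N,E)$.
If $e(\mP_t)\le E$, then \eqref{eq:rule} holds at time $t$, and \eqref{eq:gain} gives $e(\mP_{t+1})\le E$.
Induction finishes the argument.
\end{proof}

\begin{remark}
For $\gamma=1/(d\|\tX\|^2)$, the coefficient in \eqref{eq:gain} with $N=\|\tX\|^2$ is at least $\frac{3-\sqrt3}{2}d\|\tX\|^2$, and $\|\mG\|\le3d\|\tX\|^2\|\mT\|$.
Summing over $K$ steps gives the bound
$\min_{t<K}\|\mG_t\|^2\le15\,d\,\|\tX\|^2e(\mP_0)/K$.
\end{remark}

\subsection{Convergence to second-order critical points}

Let $\mP_*=\mQ_*\mQ_*^\top$ be first-order critical, and let $\mA_*$ be the matrix $\mA$ at $\mQ_*$.
Complete $\mQ_*$ to an orthogonal matrix $[\mQ_*\ \mQ_\perp]$.
We parametrize the nearby subspaces by
\begin{equation}\label{eq:chart}
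\mQ(\mH)=(\mQ_*+\mQ_\perp\mH)(\id+\mH^\top\mH)^{-1/2},\qquad\mH\in\R^{(n-r)\times r}.
\end{equation}
Write $\hat f$ and $\hat\phi_\gamma$ for $f$ and $\phi_\gamma$ in this chart, and let $\cH=\nabla^2\hat f(\mathbf0)$.
The point $\mP_*$ fails to be second-order critical exactly when $\cH$ has a positive eigenvalue.
We then call it a \emph{strict saddle}.

\begin{proposition}\label{prop:lin}
The differential of $\hat\phi_\gamma$ at $\mathbf0$ is
\[
\cM_\gamma[\mH]=\mH+\gamma\,\cH[\mH]\,(\id+2d\gamma\mA_*)^{-1}.
\]
\end{proposition}

The next lemma takes the place of the center-stable manifold theorem.

\begin{lemma}\label{lem:local}
Fix admissible steps and let $\bar\gamma=\sup_t\gamma_t$.
Let $\mP_*$ be a strict saddle.
Suppose that the pairs $(\mP,\gamma)$ with $\mP$ near $\mP_*$ and $0<\gamma\le\bar\gamma$ have a common ascent constant.
Then $\mP_*$ has an open neighborhood $B$ such that, for every $k\ge0$, the set
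\[
Z_k(B)=\{\mP\in B:\ \phi_{\gamma_t}\circ\dots\circ\phi_{\gamma_k}(\mP)\in B\text{ for all }t\ge k\}
\]
has measure zero.
\end{lemma}

In \cite{JKKW}, the step is reduced until $\phi_\gamma$ is a local diffeomorphism.
A weaker property suffices \cite{MB25}, and a degree argument gives it for every step size.

\begin{lemma}\label{lem:null}
For every $\gamma>0$, the preimage under $\phi_\gamma$ of a null set is a null set.
\end{lemma}

These three statements are proved in Appendices \ref{app:lin}--\ref{app:null}.

\begin{proof}[Proof of Theorem \ref{thm:second}]
Let $\bar\gamma=\sup_t\gamma_t$.
By continuity, there is $E'>E$ with $\bar\gamma<\Gamma_d(N,E')$.
Put $\Omega=\{\mP:e(\mP)<E'\}$.
By \eqref{eq:gain},
\begin{equation}\label{eq:uniform}
\text{the pairs in }\Omega\times(0,\bar\gamma]\text{ have a common ascent constant.}
\end{equation}
The rest of the proof uses only \eqref{eq:uniform} and the fact that $\Omega$ is a strict sublevel set of $e$.

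A trajectory that starts in $\Omega$ has nonincreasing error.
By Lemma \ref{lem:loj}, it converges to a first-order critical point in $\Omega$.
Since $\Omega$ is open, Lemma \ref{lem:local} applies at every strict saddle in $\Omega$.
The Grassmannian is second-countable, so countably many of the resulting neighborhoods $B_1,B_2,\dots$ cover these saddles.

If the limit of the trajectory is a strict saddle, then the trajectory stays in some $B_i$ from some time $k\ge1$ on.
Hence $\mP_0$ belongs to
\[
\bigcup_{i}\bigcup_{k\ge1}\big(\phi_{\gamma_{k-1}}\circ\dots\circ\phi_{\gamma_0}\big)^{-1}\big(Z_k(B_i)\big).
\]
This set is null by Lemmas \ref{lem:local} and \ref{lem:null}.
Its preimage in $\st(n,r)$ is also null, because $\mQ\mapsto\mQ\mQ^\top$ is a submersion.
\end{proof}

\subsection{Oscillation above the threshold}

We construct a strict local maximizer that PGD overshoots in one direction while contracting in all the others.

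\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1: the tensor.}
Let $(x_0,e_0)$ attain the maximum in \eqref{eq:var}, with $0<x_0\le\kappa e_0$.
Set
\[
\sigma=\frac1{2d\gamma},\qquad y=2\sqrt{\frac{\kappa e_0}{x_0}}\ge2,\qquad b=\frac{dy}2,\qquad a_0=\sqrt{\frac{2\sigma}{y-1}}.
\]
Since $1/\Gamma_d(N,E)=dx_0(y-1)$, the assumption $\gamma>\Gamma_d(N,E)$ says that $a_0^2<x_0$.
For $a$ near $a_0$, define the symmetric tensor $\tX_a$ by
\[
p(\vv)=\langle\tX_a,\vv^{\otimes d}\rangle=a\big(v_1^d-b\,v_1^{d-2}v_n^2\big)+c_a\sum_{j=2}^rv_j^d.
\]
As $\binom d2=d^2\kappa$, we have $b^2/\binom d2=e_0/x_0$.
So the first summand corresponds to a tensor of squared norm $a^2(1+e_0/x_0)<x_0+e_0\le N$.
If $r\ge2$, we choose $c_a>0$ so that $\|\tX_a\|^2=N$.
Take $\mQ_*=[\ve_1,\dots,\ve_r]$ and $\mQ_\perp=[\ve_{r+1},\dots,\ve_n]$, where the $\ve_j$ are the standard basis vectors.
Then $e(\mP_*)=a^2e_0/x_0<E$.

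\emph{Step 2: the linearization.}
In the chart \eqref{eq:chart}, let $\vh_j$ be the columns of $\mH$.
Write $\mH=(\tau,\vz)$, where $\tau$ is the last entry of $\vh_1$ and $\vz$ collects the remaining entries of $\mH$, if any.
No nonzero entry of $\tX_a$ has exactly one index above $r$.
Hence the off-diagonal entries of the core at $\mQ(\mH)$ are $\cO(\|\mH\|^2)$.
The diagonal entries are the values of $p$ at the columns $\ve_j+\mQ_\perp\vh_j-\frac12\mQ_*\mH^\top\vh_j+\cO(\|\mH\|^3)$.
Squaring and adding gives
\[
\hat f(\mH)=\hat f(\mathbf0)-a^2\big(d\|\vh_1\|^2+2b\tau^2\big)-d\,c_a^2\sum_{j=2}^r\|\vh_j\|^2+\cO(\|\mH\|^3).
\]
Thus $\mP_*$ is critical, and $\cM_\gamma$ is diagonal by Proposition \ref{prop:lin}.
It multiplies each entry of $\vz$ by $(1+2d\gamma a^2)^{-1}$ or $(1+2d\gamma c_a^2)^{-1}$.
Both numbers lie in $(0,1)$.

\emph{Step 3: an invariant curve.}
If $\vz=\mathbf0$, then $\mQ(\mH)=[\vv,\ve_2,\dots,\ve_r]$ with $\vv=(\ve_1+\tau\ve_n)/\sqrt{1+\tau^2}$.
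At this point $\mW=\vg\vg^\top+c_a^2\sum_{j=2}^r\ve_j\ve_j^\top$, where
\[
\vg=\tfrac1d\nabla p(\vv)=a(1+\tau^2)^{-(d-1)/2}\Big(\big(1-\tfrac{d-2}db\tau^2\big)\ve_1-y\tau\,\ve_n\Big).
\]
The update \eqref{eq:phi} rescales $\ve_2,\dots,\ve_r$ and sends $\vv$ to a multiple of $\sigma\vv+p(\vv)\vg$.
So for small $\tau$ we have $\hat\phi_\gamma(\tau,\mathbf0)=(h_a(\tau),\mathbf0)$, where
\[
h_a(\tau)=\tau\,\frac{\sigma(1+\tau^2)^{d-1}-a^2y(1-b\tau^2)}{\sigma(1+\tau^2)^{d-1}+a^2(1-b\tau^2)\big(1-\frac{d-2}db\tau^2\big)}.
\]
This function is odd, and $h_{a_0}'(0)=-1$.
For small $\tau>0$, the sign of $h_a(\tau)+\tau$ is that of
\[
\psi_a(\tau)=2\sigma(1+\tau^2)^{d-1}+a^2(1-b\tau^2)\big(1-y-\tfrac{d-2}db\tau^2\big).
\]
Using $2\sigma=a_0^2(y-1)$, we find
\[
\psi_a(0)=(y-1)(a_0^2-a^2),\qquad
\psi_{a_0}(\tau)=a_0^2\Big((d-1)(y-1)+b\big(y-2+\tfrac2d\big)\Big)\tau^2+\cO(\tau^4).
\]
The coefficient of $\tau^2$ is positive because $y\ge2$.

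\emph{Step 4: a trapping region.}
Write $\hat\phi_\gamma(\tau,\vz)=(\tau_+,\vz_+)$.
We know that $\vz_+=\mathbf0$ when $\vz=\mathbf0$, and that $\partial\vz_+/\partial\vz$ has operator norm less than $1$ at the origin.
By continuity and the mean value inequality, we can choose a small $\delta>0$ with $\psi_{a_0}(\delta)>0$ such that
\[
e<E,\qquad\|\vz_+\|\le\|\vz\|,\qquad h_a'(\tau)<0
\]
whenever $|\tau|,\|\vz\|,|a-a_0|\le\delta$.
Fix $a\in(a_0,a_0+\delta)$ so close to $a_0$ that $\psi_a(\delta)>0$.
As $\psi_a(0)<0$, there is $\delta'\in(0,\delta)$ with $\psi_a(\delta')<0$.
Then $-\delta<h_a(\delta)<h_a(\delta')<-\delta'$.
So $h_a$ maps each of the intervals $[\delta',\delta]$ and $[-\delta,-\delta']$ into the interior of the other.

By compactness, the same is true of $\tau\mapsto\tau_+$ for all $\|\vz\|<\varepsilon$, if $\varepsilon\in(0,\delta)$ is small enough.
The open set $\{\delta'<|\tau|<\delta,\ \|\vz\|<\varepsilon\}$ is therefore mapped into itself.
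Along every trajectory in it, $\tau$ changes sign at each step while $|\tau|>\delta'$.
No such trajectory converges.
\end{proof}

\subsection{Convergence with arbitrarily large steps}

Part (a) uses the convexity idea of \cite{KR02,R13}, applied to the projector and made quantitative.
Part (b) follows from Lemma \ref{lem:ascent}.

\begin{proof}[Proof of Theorem \ref{thm:free}]
In both settings $\Omega$ is a strict sublevel set of $e$.
We show that every pair in $\Omega\times(0,\infty)$ has ascent constant $1$.
This gives \eqref{eq:uniform}, and the conclusions then follow from Lemma \ref{lem:loj} and the proof of Theorem \ref{thm:second}.
We may assume that $\mT\ne\mathbf0$.
With $x$ as in Lemma \ref{lem:ascent} and $\sigma=1/(2d\gamma)$, formula \eqref{eq:T} gives $(\id-\mP)\mW\mQ=\mT(\sigma\id+\mA)$, and so
\begin{equation}\label{eq:TWQ}
\langle\mT,\mW\mQ\rangle=(\sigma+x)\|\mT\|^2.
\end{equation}
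This identity holds for every tensor.

(a) Let $\mM$ be the square flattening of $\tX$.
The polynomial $\tilde f(\mZ)=\langle\tX,\tX\cdot(\mZ,\dots,\mZ)\rangle$ on $\Sy^2(\R^n)$ agrees with $f$ on $\gr(n,r)$, and its gradient at $\mP$ is $d\,\mW$.
By the symmetry of $\tX$, its second derivative at $\mZ$ in a direction $\mD\in\Sy^2(\R^n)$ is
\[
d(d-1)\tr(\mM\mK\mM\mK)=d(d-1)\|\mM^{1/2}\mK\mM^{1/2}\|^2\ge0,\qquad\mK=\mD\otimes\mZ^{\otimes(d/2-1)}.
\]
Hence $\tilde f$ is convex, and $f(\phi_\gamma(\mP))-f(\mP)\ge d\,\langle\mW,\phi_\gamma(\mP)-\mP\rangle$.
The columns of $\mY=(\mQ+\mT)\mQ^\top\mW^{1/2}$ lie in the range of $\phi_\gamma(\mP)$.
Together with \eqref{eq:TWQ}, this yields
\[
\langle\mW,\phi_\gamma(\mP)\rangle=\|\phi_\gamma(\mP)\mW^{1/2}\|^2\ge2\langle\mW^{1/2},\mY\rangle-\|\mY\|^2=\langle\mW,\mP\rangle+(2\sigma+x)\|\mT\|^2.
\]
The gain in $f$ is thus at least $2d\sigma\|\mT\|^2=\|\mT\|^2/\gamma$.

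(b) We have $\mA\preceq\mQ^\top\mat(\tX)\mat(\tX)^\top\mQ$, so the $j$-th largest eigenvalue of $\mA$ is at most $s_j^2$.
Since $3-2/d=1+4\kappa$, every $\mP\in\Omega$ satisfies
\[
x\ge\lambda_{\min}(\mA)\ge f(\mP)-\sum_{j<r}s_j^2=\sum_{j\ge r}s_j^2-e(\mP)>4\kappa\,e(\mP).
\]
Hence $2\sqrt{\kappa x\,e(\mP)}\le x$, and Lemma \ref{lem:ascent} applies with $\beta\ge1/\gamma$.
\end{proof}

\section{Conclusion and future work}

We found the step size that separates guaranteed convergence of symmetric Tucker PGD from possible oscillation, given bounds on the norm and the initial error.
The same threshold governs first- and second-order criticality, and it disappears for moment tensors of even order.
The following questions are not settled here.

\begin{enumerate}
\item {\bf The boundary step.} At $\gamma=\Gamma_d(N,E)$, the objective is still monotone by \eqref{eq:gain}. We have not proved that the iterates always converge.
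\item {\bf Individual tensors.} The threshold is optimal over a class of tensors. As Theorem \ref{thm:free} shows, a particular tensor can tolerate larger steps, and other computable criteria would be useful.
\item {\bf Adaptive steps and streaming.} Theorem \ref{thm:first} allows steps that depend on the iterates, but Theorem \ref{thm:second} does not. Neither covers the streaming algorithm of \cite{JKKW}.
\end{enumerate}

\appendix

\section{Supporting theorems}\label{app:support}

\begin{theorem}[{\L ojasiewicz inequality \cite[Proposition 2.2]{SU15}}]\label{thm:loj}
Let $f$ be real-analytic on an analytic submanifold of a Euclidean space, and let $\mP_*$ be a point of the submanifold.
There are $C>0$ and $\vartheta\in(0,\frac12]$ such that $|f(\mP)-f(\mP_*)|^{1-\vartheta}\le C\|\grad f(\mP)\|$ for all $\mP$ near $\mP_*$.
\end{theorem}

\begin{theorem}[{\cite[Sections 2--4]{M65}}]\label{thm:degree}
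Let $\phi$ be a smooth map from a compact connected manifold without boundary to itself.
Its regular values are dense.
The parity of the number of preimages of a regular value depends only on the smooth homotopy class of $\phi$.
\end{theorem}

\begin{theorem}[{see \cite{M20}}]\label{thm:zero}
A real-analytic function on a connected analytic manifold either vanishes identically or vanishes only on a null set.
\end{theorem}

\section{Proofs of Propositions \ref{prop:Gamma} and \ref{prop:graph}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:Gamma}]
Both sides of \eqref{eq:var} vanish if $E=0$, so let $E>0$.
Note that $\lambda^2=1+4\kappa$ and $E_1=N/(1+\kappa)$.
The inequality $E_1\le E_2$ is equivalent to $(\lambda-1)^2(\lambda+3)\ge0$.

For fixed $e$, the function $2\sqrt{\kappa xe}-x$ is concave in $x$ and peaks at $x=\kappa e$.
So the best feasible $x$ is $\min(\kappa e,N-e)$.
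For $e\le E_1$, the resulting value is $\kappa e$.
For $e\ge E_1$, it is
\[
2\sqrt{\kappa e(N-e)}-(N-e)=\tfrac N2\big(2\sqrt\kappa\sin2\omega+\cos2\omega-1\big),\qquad e=N\cos^2\omega,\quad\omega\in[0,\tfrac\pi2].
\]
This expression is concave in $e$.
It peaks where $\cos2\omega=1/\lambda$, that is at $e=E_2$, with value $N(\lambda-1)/2$.
The maximum in \eqref{eq:var} is therefore attained at $e=\min(E,E_2)<N$, where $0<x\le\kappa e$.
Substituting, and using $d(\lambda^2-1)=2(d-1)$, gives \eqref{eq:Gamma}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
We have $\mQ^\top\mG=\mathbf0$ and $\nabla F(\mQ)=2d\,\mQ\mA+\mG$.
Hence $\mQ^\top\mT=\mathbf0$ and
\[
\mQ+\gamma\nabla F(\mQ)=(\mQ+\mT)(\id+2d\gamma\mA).
\]
The eigenvalues of the last factor lie in $[1,1+2d\gamma\|\tX\|^2]$.
This proves the claim about the column span and the first two inequalities in \eqref{eq:compare}.
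Finally, $\phi_\gamma(\mP)=(\mQ+\mT)(\id+\mT^\top\mT)^{-1}(\mQ+\mT)^\top$, so
\[
\|\phi_\gamma(\mP)-\mP\|^2=2r-2\tr\big((\id+\mT^\top\mT)^{-1}\big)\le2\|\mT\|^2.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:ascent}}\label{app:ascent}

\begin{proof}
Set
\[
\sigma=\frac1{2d\gamma},\qquad u=d\|\mT\|^2,\qquad v=\kappa u,\qquad y=2\sqrt{\kappa x\,e(\mP)}.
\]
Then $\beta=d(2\sigma+x-y)$.
The hypothesis is $y\le2\sigma+x$, and we must show that $f$ increases by at least $u(2\sigma+x-y)$.

\emph{Step 1: a trial tensor.}
Let $\tY=\tC\cdot\big((\mQ+\mT)^\top,\dots,(\mQ+\mT)^\top\big)$.
By Proposition \ref{prop:graph}, $\tY$ is unchanged when $\phi_\gamma(\mP)$ is applied in every mode.
Hence $e(\phi_\gamma(\mP))\le\|\tX-\tY\|^2$, that is,
\begin{equation}\label{eq:trial}
f(\phi_\gamma(\mP))\ge2\langle\tX,\tY\rangle-\|\tY\|^2.
\end{equation}

For $J\subseteq\{1,\dots,d\}$, let $\Pi_J$ apply $\id-\mP$ in the modes of $J$ and $\mP$ in the other modes.
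These operators are mutually orthogonal projections that sum to the identity.
Write $\tX=\tX_0+\tX_1+\tX_2$ and $\tY=\tY_0+\tY_1+\tY_2$, where the three terms collect the components with $|J|=0$, $|J|=1$ and $|J|\ge2$.
Since $\mQ^\top\mT=\mathbf0$, the tensor $\Pi_J\tY$ is obtained from $\tC$ by applying $\mT$ in the modes of $J$ and $\mQ$ in the others.
In particular,
\[
\tY_0=\tX_0,\qquad\|\tX_0\|^2=f(\mP),\qquad\|\tX_1\|^2+\|\tX_2\|^2=e(\mP).
\]
For $|J|=1$, symmetry and \eqref{eq:TWQ} give
\[
\|\Pi_J\tY\|^2=\|\mT\mat(\tC)\|^2=x\|\mT\|^2,\qquad
\langle\tX,\Pi_J\tY\rangle=\langle\mT,\mW\mQ\rangle=(\sigma+x)\|\mT\|^2.
\]
Summing over these $d$ sets,
\begin{equation}\label{eq:Y1}
\|\tY_1\|^2=xu,\qquad\langle\tX_1,\tY_1\rangle=(\sigma+x)u.
\end{equation}
The inner product is positive, so $\tY_1\neq\mathbf0$ and $x>0$.
Inserting \eqref{eq:Y1} into \eqref{eq:trial} yields
\begin{equation}\label{eq:split}
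f(\phi_\gamma(\mP))-f(\mP)\ge u(2\sigma+x)-\big(2\|\tX_2\|\,\|\tY_2\|+\|\tY_2\|^2\big).
\end{equation}
It remains to bound the last bracket by $uy$.

\emph{Step 2: a bound on $\tX_2$.}
By \eqref{eq:Y1} and the Cauchy--Schwarz inequality, $x\|\tX_1\|^2\ge(\sigma+x)^2u$.
The hypothesis gives $2(\sigma+x)\ge x+y$.
Therefore
\begin{equation}\label{eq:X2}
0\le4\kappa x\|\tX_2\|^2=y^2-4\kappa x\|\tX_1\|^2\le y^2-v(x+y)^2.
\end{equation}
It follows that
\begin{equation}\label{eq:v}
v\le\Big(\frac y{x+y}\Big)^2\le\frac y{x+y}<1.
\end{equation}

\emph{Step 3: a bound on $\tY_2$.}
Each application of $\mT$ in a further mode multiplies the norm by at most $\|\mT\|$.
Hence $\|\Pi_J\tY\|^2\le x\|\mT\|^{2|J|}$ for $J\ne\emptyset$.
Also $\binom djd^{-j}\le\kappa^{j-1}$ for $j\ge1$, because the ratio of consecutive terms is $\frac{d-j}{(j+1)d}\le\kappa$.
Since $v<1$,
\begin{equation}\label{eq:Y2}
\|\tY_2\|^2\le x\sum_{j=2}^d\binom dj\Big(\frac ud\Big)^j\le\frac{\kappa xu^2}{1-v}.
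\end{equation}

\emph{Step 4: combining the bounds.}
Direct expansion shows that
\[
\big(y-v(x+y)\big)^2-(1-v)\big(y^2-v(x+y)^2\big)=vx^2\ge0,
\]
and $y-v(x+y)\ge0$ by \eqref{eq:v}.
With \eqref{eq:X2} and \eqref{eq:Y2}, we obtain
\begin{align*}
2\|\tX_2\|\,\|\tY_2\|+\|\tY_2\|^2
&\le u\sqrt{\frac{y^2-v(x+y)^2}{1-v}}+\frac{uvx}{1-v}\\
&\le u\,\frac{y-v(x+y)}{1-v}+\frac{uvx}{1-v}=uy.
\end{align*}
The lemma now follows from \eqref{eq:split}.
\end{proof}

\section{Proof of Lemma \ref{lem:loj}}\label{app:loj}

\begin{proof}
By \eqref{eq:A}, the values $f(\mP_t)$ are nondecreasing, so they have a limit $f_\infty$.
Put $\delta_t=f_\infty-f(\mP_t)$ and $L=1+2d\|\tX\|^2\sup_t\gamma_t$.
From \eqref{eq:A} and \eqref{eq:compare},
\begin{equation}\label{eq:delta}
\delta_t-\delta_{t+1}\ge\frac cL\|\mG_t\|\,\|\mT_t\|\ge\frac c{L^2}\gamma_t\|\mG_t\|^2.
\end{equation}
If some $\delta_t$ is zero, then $\mG_t=\mathbf0$ and the sequence is constant from then on.
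So assume that $\delta_t>0$ for all $t$.

Cover the compact set $\{f=f_\infty\}$ by finitely many open neighborhoods from Theorem \ref{thm:loj}.
By compactness of $\gr(n,r)$, their union contains $\mP_t$ for all large $t$.
Once $\delta_t\le1$, the inequalities remain true if $\vartheta$ is decreased.
Hence there are $C>0$ and $\vartheta\in(0,\frac12)$ with $\delta_t^{1-\vartheta}\le C\|\mG_t\|$ for all large $t$.
Concavity of $s\mapsto s^\vartheta$, convexity of $s\mapsto s^{2\vartheta-1}$ and \eqref{eq:delta} then give
\[
\delta_t^\vartheta-\delta_{t+1}^\vartheta\ge\frac{c\,\vartheta}{CL}\|\mT_t\|,\qquad
\delta_{t+1}^{2\vartheta-1}-\delta_t^{2\vartheta-1}\ge\frac{c\,(1-2\vartheta)}{C^2L^2}\gamma_t.
\]
By the first inequality and \eqref{eq:compare}, the sequence $\mP_t$ has finite length, and its limit satisfies $\|\mP_t-\mP_*\|=\cO(\delta_t^\vartheta)$.
Summing the second gives the stated rate with $\rho=\vartheta/(1-2\vartheta)$.
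Finally, $\sum_t\gamma_t\|\mG_t\|^2<\infty$ by \eqref{eq:delta}, while $\sum_t\gamma_t=\infty$.
So $\liminf_t\|\mG_t\|=0$, and $\grad f(\mP_*)=\mathbf0$.
\end{proof}

\section{Proof of Proposition \ref{prop:lin}}\label{app:lin}

\begin{proof}
Evaluate $\mG$, $\mA$ and $\mT$ at $\mQ=\mQ(\mH)$.
As $\mP_*$ is critical, $\mG$ and $\mT$ are $\cO(\|\mH\|)$.
The derivative of $\mQ(\mH)$ in a direction $\mK$ is $\dot\mQ=\mQ_\perp\mK+\cO(\|\mH\|\|\mK\|)$.
Since $\mQ^\top\dot\mQ$ is skew-symmetric and $\mA$ is symmetric,
\[
\langle\nabla\hat f(\mH),\mK\rangle=\langle2d\,\mQ\mA+\mG,\dot\mQ\rangle=\langle\mG,\dot\mQ\rangle.
\]
It follows that
\begin{equation}\label{eq:Glin}
\mQ_\perp^\top\mG=\nabla\hat f(\mH)+\cO(\|\mH\|^2)=\cH[\mH]+\cO(\|\mH\|^2).
\end{equation}
By Proposition \ref{prop:graph},
\[
\hat\phi_\gamma(\mH)=\mQ_\perp^\top(\mQ+\mT)\,\big(\mQ_*^\top(\mQ+\mT)\big)^{-1}.
\]
By \eqref{eq:T} and \eqref{eq:Glin}, the first factor is $\cM_\gamma[\mH]+\cO(\|\mH\|^2)$.
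The second is $\id+\cO(\|\mH\|)$.
\end{proof}

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

\begin{proof}
We work in the chart \eqref{eq:chart}.
The positive constants $c_1,c_2,c_3$ and all implied constants below are uniform over $0<\gamma\le\bar\gamma$.

\emph{Step 1: a cone for the linearizations.}
Let $q(\mD)=\langle\mD,\cH[\mD]\rangle$.
By \eqref{eq:A} and \eqref{eq:compare}, we have $\hat f(\hat\phi_\gamma(\mH))-\hat f(\mH)\ge c_1\gamma\|\mG\|^2$ for $\mH$ near $\mathbf0$.
Put $\mH=s\mD$, divide by $s^2$ and let $s\to0$.
Using \eqref{eq:Glin}, we get
\begin{equation}\label{eq:q}
q(\cM_\gamma[\mD])-q(\mD)\ge2c_1\gamma\|\cH[\mD]\|^2\qquad\text{for all }\mD.
\end{equation}
Let $\ell$ be the smallest positive eigenvalue of $\cH$, so that $\|\cH[\mD]\|^2\ge\ell\,q(\mD)$.
Choose $\eta\in(0,\ell)$ with $2\sqrt{\eta/\ell}+\eta\bar\gamma\le c_1$, and define
\[
q_\eta(\mD)=q(\mD)-\eta\|\mD\|^2.
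\]
Suppose that $q_\eta(\mD)\ge0$.
Then $\|\cH[\mD]\|^2\ge\ell\eta\|\mD\|^2$.
Proposition \ref{prop:lin} gives $\|\cM_\gamma[\mD]-\mD\|\le\gamma\|\cH[\mD]\|$, and hence
\[
\eta\big(\|\cM_\gamma[\mD]\|^2-\|\mD\|^2\big)\le2\eta\gamma\|\mD\|\,\|\cH[\mD]\|+\eta\gamma^2\|\cH[\mD]\|^2\le c_1\gamma\|\cH[\mD]\|^2.
\]
Subtracting this from \eqref{eq:q} yields
\begin{equation}\label{eq:cone}
q_\eta(\cM_\gamma[\mD])\ge q_\eta(\mD)+c_1\ell\eta\,\gamma\|\mD\|^2\qquad\text{whenever }q_\eta(\mD)\ge0.
\end{equation}

\emph{Step 2: the nonlinear maps.}
Every $\phi_\gamma$ fixes $\mP_*$.
By compactness of $[0,\bar\gamma]$, the map $(\gamma,\mH)\mapsto\hat\phi_\gamma(\mH)$ is defined and smooth on $[0,\bar\gamma]\times\overline B$, for an open ball $B$ about $\mathbf0$ of small radius $\varepsilon$.
The difference $\mathrm D\hat\phi_\gamma(\mH)-\cM_\gamma$ vanishes when $\gamma=0$ and when $\mH=\mathbf0$, so it is $\cO(\gamma\|\mH\|)$.
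For $\mH,\mH'\in\overline B$ and $\mD=\mH-\mH'$, it follows that
\[
\mD_+:=\hat\phi_\gamma(\mH)-\hat\phi_\gamma(\mH')=\cM_\gamma[\mD]+\cO(\varepsilon\gamma\|\mD\|).
\]
Thus $q_\eta(\mD_+)=q_\eta(\cM_\gamma[\mD])+\cO(\varepsilon\gamma\|\mD\|^2)$.
If $\varepsilon$ is small enough, \eqref{eq:cone} implies that
\begin{equation}\label{eq:growth}
q_\eta(\mD_+)\ge q_\eta(\mD)+c_2\gamma\|\mD\|^2\ge(1+c_3\gamma)\,q_\eta(\mD)\qquad\text{whenever }q_\eta(\mD)\ge0.
\end{equation}

\emph{Step 3: the trapped set.}
Let $\mH,\mH'$ belong to the closed set $Z_k(\overline B)\supseteq Z_k(B)$.
Suppose that $q_\eta(\mH-\mH')>0$.
By \eqref{eq:growth} and $\sum_t\gamma_t=\infty$, the value of $q_\eta$ on the difference of their trajectories tends to infinity.
This is impossible, since both trajectories stay in $\overline B$.
So $q_\eta(\mH-\mH')\le0$.

The form $q_\eta$ is positive on an eigenvector of $\cH$ with eigenvalue $\ell$.
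Every line parallel to that eigenvector therefore meets $Z_k(\overline B)$ in at most one point.
By Fubini's theorem, $Z_k(\overline B)$ is null.
\end{proof}

\section{Proof of Lemma \ref{lem:null}}\label{app:null}

\begin{proof}
The maps $\phi_s$, $0\le s\le\gamma$, form a smooth homotopy from the identity to $\phi_\gamma$ on the compact connected manifold $\gr(n,r)$.
By Theorem \ref{thm:degree}, $\phi_\gamma$ has a regular value with an odd number of preimages.
So its differential is invertible at some point.
The real-analytic function $\mP\mapsto\det\big(\mathrm D\phi_\gamma(\mP)^*\,\mathrm D\phi_\gamma(\mP)\big)$ is therefore not identically zero, and its zero set is null by Theorem \ref{thm:zero}.
The complement of that zero set is covered by countably many open sets, on each of which $\phi_\gamma$ is a diffeomorphism onto its image.
The preimage of a null set meets each of them in a null set.
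\end{proof}

\end{document}
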